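# Adaptation to Heterogeneous Coordinates under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The coordinate-wise $(\boldsymbol L_0,\boldsymbol L_1)$-smoothness condition lets every coordinate have its own curvature, and the accompanying noise model gives every coordinate its own noise level $\sigma_j$. Existing guarantees aggregate these two vectors separately. To reach $\|\nabla F\|_1\le\epsilon$ from an initial gap $\Delta$, Generalized SignSGD and its successors use on the order of $\Delta\|\boldsymbol L_0\|_1\|\boldsymbol\sigma\|_1^2\epsilon^{-4}$ stochastic gradients. We prove three results under the same assumptions.

1. The leading term can be lowered to
$$\frac{\Delta}{\sqrt d\,\epsilon^4}\Big(\sum_{j=1}^d (L_{0,j}\sigma_j^2)^{2/7}\Big)^{7/2},$$
with high probability and no logarithmic factor. This is never larger than the earlier term, and it can be smaller by a factor of order $d^{5/2}$ even for uniform noise. The terms involving $\boldsymbol L_1$ improve in the same way.
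2. A sign-based algorithm attains this complexity without knowing $\boldsymbol L_0$, $\boldsymbol L_1$ or $\boldsymbol\sigma$, up to logarithmic factors and additive terms of order $\epsilon^{-2}$. Its guarantee holds for the last iterate.
3. A lower bound for all randomized algorithms that use stochastic gradients matches every term up to logarithmic factors, when the coordinates form logarithmically many homogeneous groups of at least polylogarithmic size.

## 1 Introduction

The coordinates of a deep network differ widely in how quickly their partial derivatives change and in how noisy those derivatives are. To model this, Crawshaw et al. (2022) refined the relaxed smoothness condition of Zhang et al. (2020a) to one pair of constants per coordinate. Their convergence theorem for Generalized SignSGD is the main result of Chapter 4 of Zhuang (2023).

That theorem multiplies the total curvature by the square of the total noise. The curvature of one coordinate is therefore charged against the noise of all the others. We show that this charge can be avoided, even by an algorithm that does not know which coordinates are curved and which are noisy.

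Section 2 gives the setting, reviews the known rates, and introduces the complexity measure that replaces them. Section 3 attains this measure when the constants are known. Section 4 presents the adaptive algorithm, which we analyze in Section 5. Section 6 proves the lower bound, and Section 7 concludes and lists the limitations.

**Notations** We write $[d]=\{1,\dots,d\}$ and $\partial_jF=\partial F/\partial x_j$. Products and powers of vectors are element-wise. We put $\|\boldsymbol c\|_p=(\sum_j|c_j|^p)^{1/p}$ for every $p>0$, including $p<1$. The letter $C$ denotes a sufficiently large universal constant.

## 2 Coordinate-wise Relaxed Smoothness and a Finer Complexity Measure

Fix $\Delta>0$ and nonnegative vectors $\boldsymbol L_0,\boldsymbol L_1,\boldsymbol\sigma\in\mathbb R^d$. Throughout, we abbreviate
$$\boldsymbol a=\boldsymbol L_0/\sqrt d,\qquad \boldsymbol b=\boldsymbol L_1 .$$
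The following assumptions are those of Zhuang (2023, Chapter 4).

**Assumption 1.** $F:\mathbb R^d\to\mathbb R$ is differentiable and $F(\boldsymbol x_1)-\inf F\le\Delta$.

**Assumption 2.** For all $j\in[d]$ and all $\boldsymbol x,\boldsymbol y$ with $\|\boldsymbol y-\boldsymbol x\|_2\le1/\|\boldsymbol b\|_\infty$,
$$|\partial_jF(\boldsymbol y)-\partial_jF(\boldsymbol x)|\le\big(a_j+b_j|\partial_jF(\boldsymbol x)|\big)\|\boldsymbol y-\boldsymbol x\|_2 .$$

**Assumption 3.** A query at $\boldsymbol x$ returns $\boldsymbol g=\nabla F(\boldsymbol x)+\boldsymbol\zeta$. Given the past, $\boldsymbol\zeta$ has mean zero, and $|\zeta_j|\le\sigma_j$ almost surely for each $j$.

Under these assumptions, the guarantee for Generalized SignSGD with failure probability $\delta$ has leading complexity term
$$\Delta\|\boldsymbol L_0\|_1\|\boldsymbol\sigma\|_1^2\,\epsilon^{-4}\log^2(dT/\delta).\tag{1}$$
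It applies once the number of queries $T$ exceeds a multiple of
$$T_0=\frac{d\Delta\|\boldsymbol L_1\|_\infty^2}{\|\boldsymbol L_0\|_1}+\frac{d^2\Delta\|\boldsymbol\sigma\|_1^2\|\boldsymbol L_1\|_\infty^4}{\|\boldsymbol L_0\|_1^3}.$$

Later work weakened the assumptions and kept the product form. Yu et al. (2026) treat heavy-tailed noise under a diagonal version of relaxed smoothness. For finite variance they obtain (1) in expectation, without the logarithm. Tao et al. (2026a,b) prove the rate $\Delta L_\infty\|\boldsymbol\sigma\|_1^2\epsilon^{-4}$ for functions that are $L_\infty$-smooth in the $\ell_\infty$ norm, and show that it is tight for SignSGD with and without momentum. Jiang et al. (2024) and Liu et al. (2025) give related coordinate-wise analyses of AdaGrad. In the Euclidean setting with bounded variance, Liang and Luo (2026) show that the optimal complexity is the product $(\Delta/\epsilon)(L_0/\epsilon+L_1)(1+\sigma^2/\epsilon^2)$.

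Our bounds are instead stated in terms of
$$Q(\epsilon)=\Delta\left(\frac{\|\boldsymbol a\boldsymbol\sigma^2\|_{2/7}}{\epsilon^4}+\frac{\|\boldsymbol b\boldsymbol\sigma^2\|_{2/5}}{\epsilon^3}+\frac{\|\boldsymbol a\|_{2/3}}{\epsilon^2}+\frac{\|\boldsymbol b\|_2}{\epsilon}\right).\tag{2}$$

**Comparison with the known rates** Hölder's inequality gives
$$\|\boldsymbol a\boldsymbol\sigma^2\|_{2/7}\le\|\boldsymbol a\|_{2/3}\|\boldsymbol\sigma\|_1^2,\qquad \|\boldsymbol b\boldsymbol\sigma^2\|_{2/5}\le\|\boldsymbol b\|_2\|\boldsymbol\sigma\|_1^2,\qquad \|\boldsymbol a\|_{2/3}\le\|\boldsymbol L_0\|_1 .$$
Consequently,
$$Q(\epsilon)\le\frac\Delta\epsilon\Big(\frac{\|\boldsymbol L_0\|_1}\epsilon+\sqrt d\|\boldsymbol L_1\|_\infty\Big)\Big(1+\frac{\|\boldsymbol\sigma\|_1^2}{\epsilon^2}\Big)\le\frac{2\Delta\|\boldsymbol L_0\|_1}{\epsilon^2}\Big(1+\frac{\|\boldsymbol\sigma\|_1^2}{\epsilon^2}\Big)+T_0 .\tag{3}$$
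The last step follows by distinguishing whether $\epsilon\sqrt d\|\boldsymbol L_1\|_\infty\le\|\boldsymbol L_0\|_1$.

The gap in (3) can be large. Take $\sigma_j=1$ and $L_{0,j}=j^{-\alpha}$. The coefficients of $\Delta\epsilon^{-4}$ then have the following orders in $d$.

| Decay | Earlier: $\lVert\boldsymbol L_0\rVert_1\lVert\boldsymbol\sigma\rVert_1^2$ | Here: $\lVert\boldsymbol a\boldsymbol\sigma^2\rVert_{2/7}$ | Gain |
|---|---|---|---|
| $1<\alpha<7/2$ | $d^2$ | $d^{3-\alpha}$ | $d^{\alpha-1}$ |
| $\alpha>7/2$ | $d^2$ | $d^{-1/2}$ | $d^{5/2}$ |

A sharper scalar smoothness constant cannot recover this gain once $\alpha>3/2$. Any $L_\infty$ valid for the whole class is at least $\|\boldsymbol a\|_\infty$, so $L_\infty\|\boldsymbol\sigma\|_1^2\ge d^{3/2}$ in this example. If curvature and noise lie on different coordinates, the gain is unbounded already for $d=2$: take $\boldsymbol L_0=(1,\lambda^2)$, $\boldsymbol\sigma=(\lambda,1)$ and $\lambda\to0$.

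Three lemmas will be used throughout. The first frees each coordinate from the common radius $1/\|\boldsymbol b\|_\infty$.

**Lemma 2.1.** *Under Assumption 2, if $b_j\|\boldsymbol y-\boldsymbol x\|_2\le1$, then*
$$|\partial_jF(\boldsymbol y)-\partial_jF(\boldsymbol x)|\le2\big(a_j+b_j|\partial_jF(\boldsymbol x)|\big)\|\boldsymbol y-\boldsymbol x\|_2 .$$
*Conversely, a $C^2$ function with $\|\nabla\partial_jF\|_2\le\frac12(a_j+b_j|\partial_jF|)$ everywhere, for all $j$, satisfies Assumption 2.*

*Proof of Lemma 2.1.* Assumption 2 makes $\nabla F$ locally Lipschitz. Parametrize the segment from $\boldsymbol x$ to $\boldsymbol y$ by arc length, and let $\psi(s)=|\partial_jF(\boldsymbol x(s))-\partial_jF(\boldsymbol x)|$. Then $\psi'\le a_j+b_j|\partial_jF(\boldsymbol x)|+b_j\psi$ almost everywhere. Grönwall's inequality and $e^z-1\le2z$ on $[0,1]$ prove the first claim. The same argument with halved constants proves the second. ∎

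The second lemma uses the symmetry of the Hessian to obtain a descent inequality for every choice of weights. Uniform weights give an inequality of the type assumed by Yu et al. (2026).

**Lemma 2.2.** *Let Assumption 2 hold, and let $w_j>0$ with $\sum_jw_j\le1$. If $b_j|v_j|\le\sqrt{w_j}/2$ for all $j$, then for every $\boldsymbol x$,*
$$F(\boldsymbol x+\boldsymbol v)\le F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol v\rangle+\sum_{j=1}^d\frac{a_j+b_j|\partial_jF(\boldsymbol x)|}{\sqrt{w_j}}\,v_j^2 .$$

*Proof of Lemma 2.2.* By increasing $\boldsymbol a$ and passing to the limit, we may assume that all $a_j>0$. Let $D(\boldsymbol y)$ be the diagonal matrix with entries $(a_j+b_j|\partial_jF(\boldsymbol y)|)/\sqrt{w_j}$.

Wherever $\nabla F$ is differentiable, the Hessian $H$ is symmetric and its $j$-th row has Euclidean norm at most $a_j+b_j|\partial_jF|$. Thus $D^{-1}H$ has Frobenius norm at most $1$. The symmetric matrix $D^{-1/2}HD^{-1/2}$ is similar to it, and so has operator norm at most $1$. Therefore
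$$|\boldsymbol z^\top H\boldsymbol v|\le(\boldsymbol z^\top D\boldsymbol z)^{1/2}(\boldsymbol v^\top D\boldsymbol v)^{1/2}\quad\text{for all }\boldsymbol z.\tag{4}$$

By the theorems of Rademacher and Fubini, for almost every $\boldsymbol x$ the Hessian exists at $\boldsymbol x+s\boldsymbol v$ for almost every $s\in[0,1]$. Fix such an $\boldsymbol x$ and let $\Phi(s)=\boldsymbol v^\top D(\boldsymbol x+s\boldsymbol v)\boldsymbol v$. This function is Lipschitz, and almost everywhere
$$\Phi'(s)\le\sum_j\frac{b_jv_j^2}{\sqrt{w_j}}|(H\boldsymbol v)_j|=\boldsymbol z^\top H\boldsymbol v$$
for some $\boldsymbol z$ with $|z_j|\le|v_j|/2$. By (4), $\Phi'\le\Phi/2$, so $\Phi(s)\le2\Phi(0)$. Using (4) again gives $\boldsymbol v^\top H\boldsymbol v\le2\Phi(0)$ almost everywhere on the segment. Taylor's formula proves the claim for this $\boldsymbol x$, and continuity extends it to all $\boldsymbol x$. ∎

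The third lemma divides the target accuracy among the coordinates. For a nonnegative vector $\boldsymbol c$, let $\pi(\boldsymbol c)=\boldsymbol c/\|\boldsymbol c\|_1$, with $\pi(\boldsymbol 0)=\boldsymbol 1/d$. Define
$$\boldsymbol w=\tfrac16\Big[\pi(\boldsymbol b^2)+\pi(\boldsymbol a^{2/3})+\pi\big((\boldsymbol b\boldsymbol\sigma^2)^{2/5}\big)+\pi\big((\boldsymbol a\boldsymbol\sigma^2)^{2/7}\big)+\pi(\boldsymbol\sigma)+\pi(\boldsymbol 1)\Big],\qquad\boldsymbol\theta=\epsilon\boldsymbol w,\tag{5}$$
$$\Gamma=\max_j\frac1{\sqrt{w_j}}\Big(\frac{a_j}{\theta_j}+b_j\Big)\Big(1+\frac{\sigma_j^2}{\theta_j^2}\Big).\tag{6}$$

**Lemma 2.3.** *We have $\|\boldsymbol\theta\|_1=\epsilon$ and*
$$\frac{\Delta\Gamma}\epsilon\le530\,Q(\epsilon),\qquad\sum_j\frac{\sigma_j^2}{\theta_j}\le\frac{6\|\boldsymbol\sigma\|_1^2}\epsilon,\qquad\sum_j\frac{a_j}{\sqrt{w_j}}\le3\|\boldsymbol a\|_{2/3},\qquad\max_j\frac{b_j}{\sqrt{w_j}}\le3\|\boldsymbol b\|_2 .$$

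*Proof of Lemma 2.3.* Let $\boldsymbol c^{(1)},\dots,\boldsymbol c^{(4)}$ be $\boldsymbol b,\boldsymbol a,\boldsymbol b\boldsymbol\sigma^2,\boldsymbol a\boldsymbol\sigma^2$, and let $p_i=2/(2i-1)$. The $j$-th expression in (6) equals
$$\sum_{i=1}^4c_j^{(i)}\epsilon^{1-i}w_j^{-1/p_i}.$$
By (5), $c_j^{(i)}w_j^{-1/p_i}\le6^{1/p_i}\|\boldsymbol c^{(i)}\|_{p_i}$. Since $6^{7/2}<530$, the first inequality follows. For the other three, bound $6w_j$ from below by $\pi(\boldsymbol\sigma)_j$, $\pi(\boldsymbol a^{2/3})_j$ and $\pi(\boldsymbol b^2)_j$, respectively. ∎

For convex functions, an $\ell_2$ aggregation of coordinate-wise $L_1$ constants also appears in Podlipnova et al. (2026), where it comes from positive semidefiniteness of the Hessian.

## 3 A Per-coordinate Clipping Algorithm

We first suppose that the constants are known. Coordinate-wise clipping is a standard device (see, e.g., Zhang et al., 2020b). The new ingredients are the tolerances (5) and Lemma 2.2.

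> **Algorithm 1 (Per-coordinate clipping).**
> Compute $\boldsymbol\theta$ by (5) and set $\eta=\Delta/(\epsilon T)$. For $t=1,\dots,T$:
> 1. Query $\boldsymbol g_t$ at $\boldsymbol x_t$.
> 2. For each $j$, let $\hat g_{t,j}$ be the projection of $g_{t,j}$ onto $[-\theta_j-2\sigma_j,\ \theta_j+2\sigma_j]$.
> 3. For each $j$, set $x_{t+1,j}=x_{t,j}-\eta\,\hat g_{t,j}/\theta_j$.

**Theorem 3.1.** *Let Assumptions 1–3 hold, let $\epsilon>0$, and let $T\ge10600\,Q(\epsilon)$. Then Algorithm 1 satisfies*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla F(\boldsymbol x_t)\|_1\Big]\le3\epsilon .$$
*If also $T\ge6\|\boldsymbol\sigma\|_1^2\epsilon^{-2}\log(1/\delta)$ for some $\delta\in(0,1)$, then with probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\|\nabla F(\boldsymbol x_t)\|_1\le4\epsilon .$$

**Cost of high probability** The confidence level enters only through an additive term, and no $\log d$ or $\log T$ appears. That term is dominated by (1) whenever $\epsilon^2\le\Delta\|\boldsymbol L_0\|_1$. The theorem needs no burn-in and no bound on the gradients over a sublevel set.

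*Proof of Theorem 3.1.* Write $G_{t,j}=\partial_jF(\boldsymbol x_t)$ and $\boldsymbol v=\boldsymbol x_{t+1}-\boldsymbol x_t$. Lemma 2.3 gives $\eta\Gamma\le1/20$. Clipping gives $v_j^2\le5\eta^2(1+\sigma_j^2/\theta_j^2)$, so $b_j|v_j|/\sqrt{w_j}\le\sqrt5\,\eta\Gamma\le1/2$. Also,
$$a_j+b_j|G_{t,j}|\le(a_j/\theta_j+b_j)(\theta_j+|G_{t,j}|).$$
Hence Lemma 2.2 yields
$$F(\boldsymbol x_{t+1})-F(\boldsymbol x_t)\le-\eta\sum_j\frac{G_{t,j}\hat g_{t,j}}{\theta_j}+\frac\eta4\big(\epsilon+\|\boldsymbol G_t\|_1\big).\tag{7}$$

Let $J_t=\{j:|G_{t,j}|\le\theta_j+\sigma_j\}$. For $j\in J_t$, no clipping occurs. For $j\notin J_t$, the value $\hat g_{t,j}$ has the sign of $G_{t,j}$ and magnitude at least $\theta_j$. Put
$$V_t=\sum_{j\in J_t}\frac{G_{t,j}^2}{\theta_j},\qquad X_t=\sum_{j\in J_t}\frac{G_{t,j}\zeta_{t,j}}{\theta_j}.$$
Using $G^2/(2\theta)\ge|G|-\theta/2$, we get
$$\sum_j\frac{G_{t,j}\hat g_{t,j}}{\theta_j}\ge\|\boldsymbol G_t\|_1-\frac\epsilon2+\frac{V_t}2+X_t .$$
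Insert this into (7), sum over $t$, and use $\Delta/\eta=\epsilon T$:
$$\frac34\sum_{t=1}^T\|\boldsymbol G_t\|_1\le\frac74\epsilon T-\sum_{t=1}^T\Big(X_t+\frac{V_t}2\Big).\tag{8}$$
Since $\mathbb EX_t=0$ and $V_t\ge0$, the bound in expectation follows.

Let $W=\sum_j\sigma_j^2/\theta_j$. If $W=0$, then $X_t=0$ and the second claim is immediate. Otherwise, the Cauchy–Schwarz inequality gives $X_t^2\le WV_t$, and $V_t$ is determined by the past. By Hoeffding's lemma, $\exp\big(-W^{-1}\sum_{s\le t}(X_s+V_s/2)\big)$ is a supermartingale. So, with probability at least $1-\delta$,
$$-\sum_{t=1}^T(X_t+V_t/2)\le W\log(1/\delta)\le\epsilon T,$$
where the last step uses Lemma 2.3. Then (8) bounds the average by $11\epsilon/3$. ∎

## 4 An Adaptive Sparse Sign Algorithm

Algorithm 1 uses $3d$ problem constants, whereas Generalized SignSGD uses only $\Delta$, $\|\boldsymbol L_0\|_1$ and $\|\boldsymbol\sigma\|_1$. We now give an algorithm that uses only $\Delta$, together with the target $\epsilon$ and the budget $T$.

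The intuition is as follows. A partial derivative of size $\gamma$ takes about $1+\sigma_j^2/\gamma^2$ samples to detect. To pay for these samples, the algorithm must follow its sign for as many steps. The sign is more likely to persist if few coordinates move, and about $\epsilon/\gamma$ coordinates of size $\gamma$ already give enough descent. So the algorithm moves only that many. For each coordinate and each magnitude, it also learns a window length, which it increases whenever the observations contradict it.

Comparing estimates across windows is an idea of Lepskii (1991). Adjusting a per-coordinate quantity when a sign fails to persist goes back to Rprop (Riedmiller and Braun, 1993).

> **Algorithm 2 (Sparse sign descent with learned windows).**
> Set $\boldsymbol x=\boldsymbol x_1$, $\ell=\lceil\log_2(2dT)\rceil$, $\mu=\epsilon/(5\ell^2)$ and $\eta=512\Delta/(\mu T)$. Let $\mathcal K$ be the set of powers of two in $[1,d]$, and let $\gamma_k=\mu/k$. Initialize $n_{j,k}=1$ for all $j\in[d]$ and $k\in\mathcal K$. Repeat the following *round*.
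>
> **Search.** For $n=1,2,4,\dots$ with $n\le T/8$:
> 1. Let $\boldsymbol m^{(n)}$ be the mean of $n$ new stochastic gradients at $\boldsymbol x$.
> 2. If $n>1$, set $n_{j,k}\leftarrow n$ for every pair with $n_{j,k}<n$ and $|m_j^{(n)}-m_j^{(n/2)}|>\gamma_k/\ell$.
> 3. If, for some $k\in\mathcal K$, at least $k$ coordinates have $n_{j,k}=n$ and $|m_j^{(n)}|\ge\gamma_k$, let $S$ consist of $k$ of them. Set $s_j=\operatorname{sign}(m_j^{(n)})$ and go to Move with this $n$ and $k$.
>
> If the search ends without a move, **return** $\boldsymbol x$.
>
> **Move.** Set $A_j=0$ for $j\in S$. For $i=1,\dots,n$:
>
> 4. Query $\boldsymbol g$ at $\boldsymbol x$, and add $s_jg_j$ to $A_j$ for each $j\in S$.
> 5. *Drop* from $S$ every $j$ with $s_jg_j<-\gamma_k\sqrt n$ or $A_j<\gamma_k(2i-n)/4$, and set $n_{j,k}\leftarrow2n$ for these $j$.
> 6. Set $x_j\leftarrow x_j-\eta s_j$ for every $j$ remaining in $S$.

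**Theorem 4.1.** *Let Assumptions 1–3 hold, let $\epsilon>0$ and $\delta\in(0,1)$, and suppose that*
$$T\ge C\log^{11}\!\Big(\frac{2dT}\delta\Big)\left(1+Q(\epsilon)+\frac{\|\boldsymbol\sigma\|_1^2+\Delta\|\boldsymbol L_1\|_2\|\boldsymbol\sigma\|_1}{\epsilon^2}\right).\tag{9}$$
*Then, with probability at least $1-\delta$, Algorithm 2 stops after at most $T$ queries and returns a point with $\|\nabla F(\boldsymbol x)\|_1\le\epsilon$.*

**Adaptivity to all three vectors** The algorithm matches Theorem 3.1 for all $(\boldsymbol L_0,\boldsymbol L_1,\boldsymbol\sigma)$ at once, up to logarithmic factors and the last fraction in (9). It also identifies the stationary point, since it stops there.

## 5 Convergence Analysis of the Adaptive Algorithm

We begin with the notation for this section. Put
$$\Lambda=\log(4dT^2/\delta),\qquad\bar{\boldsymbol\sigma}=8\ell\sqrt\Lambda\,\boldsymbol\sigma,\qquad\nu_{j,k}=\bar\sigma_j^2/\gamma_k^2,\qquad\beta=3\eta\|\boldsymbol b\|_2 .$$
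Let $\boldsymbol w,\boldsymbol\theta,\Gamma$ be given by (5) and (6) with $(\bar{\boldsymbol\sigma},\mu/4)$ in place of $(\boldsymbol\sigma,\epsilon)$. This substitution multiplies $Q$ by $O(\ell^{10}\Lambda)$. Hence Lemma 2.3 and (9) imply $T\ge8$ and
$$\eta\Gamma\le\frac1{32},\qquad3\eta\|\boldsymbol a\|_{2/3}+\beta(2\mu+6\|\bar{\boldsymbol\sigma}\|_1)\le\frac\mu{32},\qquad\sqrt T\ge\frac{1024\,\ell\|\bar{\boldsymbol\sigma}\|_1}\mu .\tag{10}$$
In particular, $\beta\le1/64$. The algorithm considers at most $\ell$ values of $k$ and at most $\ell$ values of $n$.

Call a pair $(j,k)$ *regular* if $\theta_j\le\gamma_k$. Since $\|\boldsymbol\theta\|_1=\mu/4$, at most $k/4$ coordinates are irregular for a given $k$. A regular pair has $w_j\le4/k$, and therefore
$$\sqrt k\,(a_j/\gamma_k+b_j)(1+\nu_{j,k})\le2\Gamma.\tag{11}$$

Let $\boldsymbol\zeta_t$ be the noise in query $t$, taken to be zero after the algorithm stops. If query $t$ belongs to a move, let $\boldsymbol z_t$ have entries $s_j$ on the set $S$ as it stands just before the query, and zeros elsewhere. Otherwise let $\boldsymbol z_t=\boldsymbol 0$. The vector $\boldsymbol z_t$ is determined by the past.

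By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,
$$\Big|\sum_{t\in I}\zeta_{t,j}\Big|\le\sigma_j\sqrt{2|I|\Lambda},\qquad\Big|\sum_{t\le t'}\langle\boldsymbol z_t,\boldsymbol\zeta_t\rangle\Big|\le\|\boldsymbol\sigma\|_1\sqrt{2T\Lambda}\tag{12}$$
for all $j$, all intervals $I\subseteq[T]$ and all $t'\le T$. We work on this event from now on. It implies
$$\Big|\sum_{t\in I}\zeta_{t,j}\Big|\le\frac{n\gamma_k}{4\ell}\qquad\text{whenever } |I|\le n\text{ and }n\ge\nu_{j,k}.\tag{13}$$

The first lemma shows that a regular pair stops changing its window once the window is long enough.

**Lemma 5.1.** *During the first $T$ queries, every regular pair satisfies $n_{j,k}\le\max(1,2\nu_{j,k})$. Moreover, $j$ can be dropped from a move with parameters $(n,k)$ only if $n<\nu_{j,k}$.*

*Proof of Lemma 5.1.* Write $\gamma=\gamma_k$ and $\nu=\nu_{j,k}$, and argue by induction over time.

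If $n/2\ge\nu$, then (13) gives $|m_j^{(n)}-m_j^{(n/2)}|\le\gamma/(2\ell)$. So Step 2 only assigns values below $2\nu$.

It remains to show that $j$ survives any move with $\nu\le n\le\max(1,2\nu)$. Let $G$ be the value of $\partial_jF$ at the start of the move. By Step 3 and (13), $s_jG\ge3\gamma/4$. The move stays within distance $\rho=n\eta\sqrt k$ of its starting point. By (10) and (11),
$$(a_j/\gamma+b_j)\rho\le4\eta\Gamma\le1/8 .$$
Lemma 2.1 then bounds the change in $\partial_jF$ by
$$2(a_j+b_j|G|)\rho\le\tfrac83|G|(a_j/\gamma+b_j)\rho\le|G|/3 .$$
Thus $s_j\partial_jF\ge\gamma/2$ throughout the move. It follows that $s_jg_j\ge-\sigma_j\ge-\gamma\sqrt n$. By (13), we also have $A_j\ge i\gamma/2-n\gamma/4$ at step $i$. Neither test in Step 5 fires. ∎

The next lemma shows that the moves decrease $F$ at a steady rate overall, including the cost of all drops.

**Lemma 5.2.** *Suppose that the first $r$ rounds all contain a move and end within the first $T$ queries. Then the total length $M$ of their moves is at most $T/8$.*

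*Proof of Lemma 5.2.* Consider a move with parameters $(n,k)$. At least $3k/4$ of the selected coordinates are regular. By Lemma 5.1, each of them satisfies $\gamma_k(\sqrt n-1)\le\sqrt2\,\bar\sigma_j$. Summing gives
$$\mu\sqrt n\le\mu+2\|\bar{\boldsymbol\sigma}\|_1 .$$

Just before an execution of Step 6, let $P=\sum_{j\in S}s_j\partial_jF(\boldsymbol x)$. Each remaining $j$ has passed the first test, so $s_j\partial_jF(\boldsymbol x)\ge-\gamma_k\sqrt n-\sigma_j$. Hence
$$\sum_{j\in S}|\partial_jF(\boldsymbol x)|\le P+2\mu\sqrt n+2\|\boldsymbol\sigma\|_1\le P+2\mu+6\|\bar{\boldsymbol\sigma}\|_1 .$$
Lemma 2.2 applies because $b_j\eta/\sqrt{w_j}\le\beta\le1/2$. Together with Lemma 2.3 and (10), it shows that this step decreases $F$ by at least
$$\eta\Big(P-3\eta\|\boldsymbol a\|_{2/3}-\beta\sum_{j\in S}|\partial_jF(\boldsymbol x)|\Big)\ge\eta\Big((1-\beta)P-\frac\mu{32}\Big).\tag{14}$$

We now bound from below the sum of $P$ over all $M$ steps. Let $\hat P=\sum_{j\in S}s_jg_j$ be its observed counterpart. By the second test, a coordinate that survives a move contributes at least $n\gamma_k/4$ to $\sum\hat P$. A dropped coordinate contributes at least $-n\gamma_k/4$, because the sample that causes the drop is not counted. At most $k/4$ of the drops are irregular. So the move contributes at least
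$$\frac{n\mu}8-\frac{n\gamma_k}2\cdot(\text{number of regular drops}).$$

For a fixed regular pair, the windows at which it is dropped are distinct powers of two. By Lemma 5.1, each is at most $\min(\nu_{j,k},T)\le\bar\sigma_j\sqrt T/\gamma_k$, so their sum is at most twice this bound. Therefore
$$\sum\hat P\ge M\mu/8-\ell\|\bar{\boldsymbol\sigma}\|_1\sqrt T .$$

The difference $\sum(\hat P-P)$ equals $\sum_t\langle\boldsymbol z_t,\boldsymbol\zeta_t\rangle$ minus one term $s_j\zeta_{t,j}$ for each drop. Each coordinate is dropped at most $\ell^2$ times. By (12), the difference is at most $\|\boldsymbol\sigma\|_1(\sqrt{2T\Lambda}+\ell^2)\le\ell\|\bar{\boldsymbol\sigma}\|_1\sqrt T$. Thus
$$\sum P\ge M\mu/8-2\ell\|\bar{\boldsymbol\sigma}\|_1\sqrt T .$$

Summing (14) and using Assumption 1 gives $\Delta/\eta\ge M\mu/32-2\ell\|\bar{\boldsymbol\sigma}\|_1\sqrt T$. By the choice of $\eta$ and (10), $M\le T/16+T/16$. ∎

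*Proof of Theorem 4.1.* A round whose last window is $n$ uses at most $3n\le3T/8$ queries. By Lemma 5.2, any initial sequence of rounds with moves that fits into $T$ queries uses at most $3T/8$ of them. So the following round also fits. Each move increases $M$ by at least one. By induction, the algorithm returns within $T$ queries.

Consider the final search. Let $\bar n>T/16$ be its last window and put $\bar{\boldsymbol m}=\boldsymbol m^{(\bar n)}$. By (10) and (12), $\|\bar{\boldsymbol m}-\nabla F(\boldsymbol x)\|_1\le\mu$. Fix $k\in\mathcal K$. We count the coordinates with $|\bar m_j|\ge2\gamma_k$ according to the final value of $n_{j,k}$.

**Case 1: $n_{j,k}>\bar n$.** By Lemma 5.1, either the pair is irregular or $\bar\sigma_j>\gamma_k\sqrt{T/32}$. Each alternative holds for at most $k/4$ coordinates, the second by (10). So there are at most $k-1$ such coordinates.

**Case 2: $n_{j,k}=n\le\bar n$.** This value was in place when Step 3 examined window $n$, and Step 2 did not change it afterwards. Thus $|\bar m_j-m_j^{(n)}|\le\gamma_k$, and so $|m_j^{(n)}|\ge\gamma_k$. Since no move was made, each $n$ accounts for at most $k-1$ such coordinates.

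Altogether,
$$\#\{j:|\bar m_j|\ge2\gamma_k\}\le(\ell+1)(k-1).$$
Taking $k=1$ shows that no entry reaches $2\mu$. For each $k\ge2$, the entries with magnitude in $[2\gamma_k,4\gamma_k)$ contribute at most $4\mu(\ell+1)$ to $\|\bar{\boldsymbol m}\|_1$. All remaining entries are below $4\mu/d$. Hence
$$\|\bar{\boldsymbol m}\|_1\le4\mu(\ell+1)(\ell-1)+4\mu=4\mu\ell^2,$$
and $\|\nabla F(\boldsymbol x)\|_1\le5\mu\ell^2=\epsilon$. ∎

## 6 A Lower Bound for All Gradient-based Algorithms

Zhuang (2023) asks for lower bounds under relaxed smoothness that are not tied to one algorithm. Liang and Luo (2026) provide them for the Euclidean condition, using the chain constructions of Carmon et al. (2020) and Arjevani et al. (2023).

Those instances do not transfer directly to our setting. Assumption 2 controls the Frobenius norm of the Hessian, which grows with the length of a chain. Assumption 3 excludes the rare large noise values on which they rely. Sharp lower bounds in fixed dimension have recently been proved for smooth functions and exact oracles (arXiv:2612.39689; arXiv:2612.42959), whereas we need both noise and a condition on each partial derivative. We keep the idea of hidden directions that must be found one after another, and realize it with a different function.

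Let $S\subseteq[d]$ have $k$ elements. Let $\underline a,\underline b,\underline\sigma$ be the minima of $a_j,b_j,\sigma_j$ over $S$, and suppose $\underline a>0$. Put
$$\gamma=\frac\epsilon k,\qquad K=\frac{\Delta\sqrt k}\epsilon\Big(\frac{\underline a}\gamma+\underline b\Big),\qquad\chi=\log\Big(e+\frac{\underline b\gamma}{\underline a}\Big),$$
$$Q_S=K\Big(1+\frac{\underline\sigma^2}{\gamma^2}\Big)=\Delta\left(\frac{k^{7/2}\underline a\,\underline\sigma^2}{\epsilon^4}+\frac{k^{5/2}\underline b\,\underline\sigma^2}{\epsilon^3}+\frac{k^{3/2}\underline a}{\epsilon^2}+\frac{k^{1/2}\underline b}\epsilon\right).$$
In this section, $\ell=\lceil\log_2(2+Q_S)\rceil$, and the output of an algorithm counts as one of its queries.

**Theorem 6.1.** *Suppose that $k\ge3\ell^2$ and $K\ge C\ell^6\chi$. Consider any randomized algorithm that observes only stochastic gradients and makes*
$$T\le\frac{Q_S}{C\ell^{12}\chi}$$
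*queries. There are a function and an oracle satisfying Assumptions 1–3 such that, with probability at least $1/2$, every queried point has $\|\nabla F\|_1>\epsilon$. The noise of this oracle is additive and independent of the query point.*

**Optimality of the bounds** Suppose that $[d]$ splits into $B$ groups, such as layers, on each of which $\boldsymbol a$, $\boldsymbol b$ and $\boldsymbol\sigma$ vary by at most a factor of two. Apply $\|\boldsymbol c\|_p\le B^{1/p}\max_S\|\boldsymbol c_S\|_p$ to the four terms of (2), where $\boldsymbol c_S$ is the restriction to a group $S$. This gives
$$Q(\epsilon)\le32B^{7/2}\max_SQ_S .$$
By Theorem 3.1 and Markov's inequality, $O(1+Q(\epsilon))$ queries suffice for any fixed success probability. So, when the maximizing group satisfies the two conditions of Theorem 6.1, $Q(\epsilon)$ is the minimax complexity up to a factor $O(B^{7/2}\ell^{12}\chi)$. In the power-law example with $1<\alpha<7/2$, the set $S=\{j>d/2\}$ already gives the coefficient $d^{3-\alpha}$.

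### 6.1 The Hard Function

Let $\ell\ge3$ and $\kappa=1/(16\ell)$, and let $N$ be a power of two with $2\le N\le2^\ell$. We work in dimension $D=3\ell^2$, with coordinates $z_{r,i}$ for $0\le r<\ell$ and $i\in[3\ell]$.

For $t\in[N-1]$, let $e_t=2^{r(t)}$ be the largest power of two dividing $t$. Let $\mathcal P(t)$ consist of $t$ and the positive integers obtained from it by repeatedly clearing the lowest nonzero binary digit. The elements of $\mathcal P(t)$ have distinct values of $r(\cdot)$. Each $m\in\mathcal P(t)$ satisfies $m\le t$ and $t+e_t\le m+e_m$. Since $4\kappa\le1/2$, it follows that
$$t+4\kappa e_t\le m+e_m-\tfrac12\qquad\text{for }m\in\mathcal P(t).\tag{15}$$

Given *keys* $\boldsymbol u_1,\dots,\boldsymbol u_{N-1}\in\{\pm1\}^{3\ell}$, define
$$y_m(\boldsymbol z)=e_m-\min_iu_{m,i}\,z_{r(m),i},$$
$$\varphi_t=\min\Big\{t+4\kappa e_t,\ \ t+\kappa y_t,\ \ \min_{m\in\mathcal P(t)}(m+y_m)\Big\},$$
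$$h=\max\{0,\varphi_1,\dots,\varphi_{N-1}\},\qquad c(\boldsymbol z)=\max_{r,i}\big(|z_{r,i}|-3\cdot2^r\big)_+ .$$
Both $h$ and $c$ are $1$-Lipschitz in the $\ell_\infty$ norm, and $0\le h\le N$. Informally, $\varphi_t$ keeps $h$ at or above $t$ until a key indexed by $\mathcal P(t)$ is found, and the gentle slope $\kappa y_t$ points toward $\boldsymbol u_t$.

These functions are built by maxima and minima from a finite family of affine functions. Call $\boldsymbol z$ *generic* if distinct members of this family take distinct values at $\boldsymbol z$. Almost every point is generic, and $h$ and $c$ are affine near a generic point. A *cube* will mean a closed $\ell_\infty$ ball of radius $1/8$.

The next lemma says that gradients cannot cancel when they are averaged over a cube.

**Lemma 6.2.** *(i) For each cube and each $(r,i)$, all nonzero values of $\partial_{r,i}h$ and $\partial_{r,i}c$ at generic points of the cube have one common sign.*

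*(ii) At a generic point with $h>0$, we have $\|\nabla(h+c)\|_1\ge\kappa$.*

*Proof of Lemma 6.2.* Let $\boldsymbol z$ be generic with $\nabla h(\boldsymbol z)\ne\boldsymbol 0$. Then $h(\boldsymbol z)=\varphi_t(\boldsymbol z)>0$ for some $t$. This value equals either $m+\kappa y_m$ with $m=t$, or $m+y_m$ with $m\in\mathcal P(t)$. So $h$ has exactly one nonzero partial derivative. It lies in a coordinate $(r(m),i)$ and has sign $-u_{m,i}$. We claim that
$$m-e_m\le h(\boldsymbol z)\le m+e_m-\tfrac12,\qquad u_{m,i}\,z_{r(m),i}\le2e_m .\tag{16}$$

The upper bound on $h$ follows from (15). The other two inequalities follow once $y_m\ge-e_m$. In the first case, $m+\kappa y_m\le m+y_m$ gives $y_m\ge0$.

In the second case, suppose that $h(\boldsymbol z)=m+y_m<p$, where $p=m-e_m$. Then $p>0$ and $\mathcal P(p)\subseteq\mathcal P(t)\setminus\{m\}$. Each $m'+y_{m'}$ with $m'\in\mathcal P(p)$ is at least $h(\boldsymbol z)$. It depends on different coordinates from $y_m$, so by genericity it is strictly larger. Also, $p+4\kappa e_p>h(\boldsymbol z)$ and $p+\kappa y_p\ge\min(p,p+y_p)>h(\boldsymbol z)$. Thus $\varphi_p(\boldsymbol z)>h(\boldsymbol z)$, a contradiction. This proves (16).

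For a fixed $r$, the intervals in (16) that belong to different $m$ with $r(m)=r$ are at least $1/2$ apart. On a cube, $h$ varies by at most $1/4$. So only one such $m$ occurs in the cube, and $\partial_{r,i}h$ has only one sign there.

If $\partial_{r,i}c\ne0$ at some generic point of the cube, then $|z_{r,i}|>2\cdot2^r$ on the whole cube. In this situation every nonzero $\partial_{r,i}c$ has the sign of $z_{r,i}$. By the last inequality in (16), so does every nonzero $\partial_{r,i}h$. This proves (i).

For (ii), if $c>0$, then $\|\nabla c\|_1=1$, and (i) excludes cancellation. If $c=0$, genericity gives $|z_{r,i}|<3\cdot2^r$ for all $(r,i)$, and hence $y_t<4e_t$ for all $t$. The constant term in $\varphi_t$ is then not the minimum, so $\|\nabla h\|_1\ge\kappa$. ∎

We now smooth the function. Let $\omega=2\chi\ge2$, and define the probability density
$$\psi(v)=\frac1Z\big(e^{\omega(1-8|v|)}-1\big)_+,\qquad Z=\frac{e^\omega-1-\omega}{4\omega}.$$
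It is Lipschitz and supported on $[-1/8,1/8]$. Set $G=(h+c)*\psi^{\otimes D}$. From here on, a single index $i\in[D]$ also denotes a coordinate.

**Lemma 6.3.** *The function $G$ is nonnegative and $C^2$, with $G(\boldsymbol 0)\le N$ and $\|\nabla G\|_1\le2$. If $h(\boldsymbol z)>1/8$, then $\|\nabla G(\boldsymbol z)\|_1\ge\kappa$. For all $i,i'\in[D]$,*
$$|\partial_{i'}\partial_iG|\le16\chi\big(|\partial_iG|+3e^{-\chi}\big).$$

*Proof of Lemma 6.3.* The first sentence holds because $h+c$ is nonnegative and $2$-Lipschitz in $\ell_\infty$, the kernel is Lipschitz with compact support, and $c$ vanishes on the cube around $\boldsymbol 0$.

By Lemma 6.2(i),
$$|\partial_iG|=|\partial_i(h+c)|*\psi^{\otimes D}.$$
Summing over $i$ and using Lemma 6.2(ii) gives the lower bound on the gradient.

Almost everywhere on its support, $\psi$ satisfies $|\psi'|=8\omega(\psi+1/Z)$. The support has length $1/4$, and $|\partial_i(h+c)|\le2$. Placing the derivative $\partial_{i'}$ on the kernel therefore gives
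$$|\partial_{i'}\partial_iG|\le8\omega\big(|\partial_iG|+1/(2Z)\big).$$
For $\omega\ge2$, we have $1/(2Z)\le4\omega e^{-\omega}\le3e^{-\omega/2}$. ∎

### 6.2 The Cost of Finding the Keys

Fix $s\ge0$. A query at $\boldsymbol z$ returns $\nabla G(\boldsymbol z)+\boldsymbol\xi$. The entries of $\boldsymbol\xi$ are drawn independently, afresh for each query, from the density $s^{-1}\cos^2(\pi v/(2s))$ on $[-s,s]$. If $s=0$, they are zero.

**Lemma 6.4.** *Let the keys be independent and uniform. Suppose that an algorithm makes $T\le2^\ell$ queries and, with probability at least $1/2$, queries a point with $h\le1/8$. Then*
$$T\ge\frac N{16}\max\Big(1,\frac{s^2}{1000}\Big).$$

*Proof of Lemma 6.4.* Call $t\in[N-1]$ *clean* if $t'+4\kappa e_{t'}\le t+1/2$ for all $t'\le t$. A given $t'$ violates this for no $t$ if $4\kappa e_{t'}\le1/2$, and for at most $8\kappa e_{t'}$ values of $t$ otherwise. Since $\sum_{t'}e_{t'}=\frac N2\log_2N$, at most $N/4$ values are not clean. So at least $N-1-N/4\ge N/4$ values are clean.

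Fix a clean $t$. Let $n_t$ be the number of queries with $h\in[t,t+1)$. Let $E$ be the event that some query has $h\le1/8$, and put $M=\lfloor s^2/1000\rfloor$. We will show that
$$\mathbb P(E\text{ and }n_t\le M)\le1/4 .\tag{17}$$
This implies $\mathbb En_t\ge(M+1)/4$. Since $\sum_tn_t\le T$, summing over the clean $t$ proves the lemma.

*A reference function.* Let $h^{(t)}$ be obtained from $h$ by deleting every $\varphi_{t'}$ with $t'\le t$ and every term $m+y_m$ with $m\le t$. Define $G^{(t)}=(h^{(t)}+c)*\psi^{\otimes D}$. This function does not depend on $\boldsymbol u_1,\dots,\boldsymbol u_t$, and $\|\nabla G-\nabla G^{(t)}\|_1\le2$ everywhere.

Say that $\boldsymbol z$ *hits* $m$ if $u_{m,i}z_{r(m),i}>0$ for all $i$. Suppose that $\boldsymbol z$ hits no $m\le t$. Then $y_m(\boldsymbol z)\ge e_m$ for these $m$, and so $h(\boldsymbol z)\ge\varphi_t(\boldsymbol z)\ge t$.

Suppose in addition that $h(\boldsymbol z)\ge t+1$. On the cube around $\boldsymbol z$, each deleted term $m+y_m$ is at least $m+e_m-1/8$, so by (15) it never attains a minimum. Each deleted $\varphi_{t'}$ is at most $t+1/2$, while $h\ge t+7/8$. Thus $h=h^{(t)}$ on the cube, and $\nabla G(\boldsymbol z)=\nabla G^{(t)}(\boldsymbol z)$.

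*One response.* Let $s>0$. The square root of the noise density has a derivative of $L^2$ norm $\pi/(2s)$. So two shifts of this density at distance $v$ have Hellinger affinity $\int\sqrt{pp'}\ge1-\pi^2v^2/(8s^2)$. Affinity is multiplicative over independent coordinates. Hence the responses for $G$ and $G^{(t)}$ at any point have affinity at least $1-5/s^2$.

*Two stopped runs.* Fix the keys and the random seed of the algorithm. Run it once with $G$ and once with $G^{(t)}$. Stop each run, before answering, at the first query that either hits some $m\le t$ or is the $(M+1)$-st query with $h\in[t,t+1)$. Both runs use the true $h$ in this rule.

Along any transcript, the two response laws differ on at most $M$ answered queries. If $M=0$, the stopped transcripts therefore have the same law. Otherwise, induction on the number of remaining queries shows that their affinity $\mathcal A$ satisfies
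$$\mathcal A\ge(1-5/s^2)^M\ge1-5M/s^2 .$$
Their total variation distance is then at most $\sqrt{1-\mathcal A^2}\le\sqrt{10M/s^2}\le1/10$.

Now average over the keys and the seed. The queries of the unstopped run with $G^{(t)}$ are independent of $\boldsymbol u_1,\dots,\boldsymbol u_t$. So they hit some $m\le t$ with probability at most $TN2^{-3\ell}\le1/8$. On the event in (17), the run with $G$ is stopped by such a hit. That event therefore has probability at most $1/8+1/10<1/4$. ∎

It remains to spread $G$ over the coordinates in $S$.

*Proof of Theorem 6.1.* By translation, assume $\boldsymbol x_1=\boldsymbol 0$. For large $C$, the condition on $K$ implies $\ell\ge3$. Choose disjoint sets $S_1,\dots,S_D\subseteq S$, each of size $q=\lfloor k/D\rfloor\ge k/(6\ell^2)$. Set
$$\lambda=32\ell\epsilon,\qquad\rho=\frac{153600\,\chi\ell^5}{\sqrt k\,(\underline a/\gamma+\underline b)},\qquad z_i(\boldsymbol x)=\frac1{\rho q}\sum_{j\in S_i}x_j,\qquad F(\boldsymbol x)=\lambda\rho\,G(\boldsymbol z(\boldsymbol x)).$$

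Let $N$ be the largest power of two not exceeding $\Delta/(\lambda\rho)$. This ratio equals $K/(C_0\chi\ell^6)$ with $C_0=32\cdot153600$. So $2\le N\le2^\ell$ when $C\ge2C_0$. Assumption 1 holds by Lemma 6.3.

For $j\in S_i$, we have $\partial_jF=(\lambda/q)\partial_iG$, where $\lambda/q\le192\ell^3\gamma$. All other partial derivatives vanish. Put $R=\underline b\gamma/\underline a$. A row of the Hessian of $F$ has at most $qD$ nonzero entries, and $\sqrt{D/q}\le5\ell^2/\sqrt k$. By Lemma 6.3,
$$\|\nabla\partial_jF\|_2\le\frac{80\chi\ell^2}{\rho\sqrt k}\Big(|\partial_jF|+\frac{576\ell^3\gamma}{1+R}\Big).$$
Since $|\partial_jF|\le384\ell^3\gamma$, the expression in parentheses is at most
$$960\ell^3\,\frac{\gamma+R|\partial_jF|}{1+R}=960\ell^3\,\frac{\underline a+\underline b|\partial_jF|}{\underline a/\gamma+\underline b}.$$
By the choice of $\rho$, we get $\|\nabla\partial_jF\|_2\le\frac12(\underline a+\underline b|\partial_jF|)$. Assumption 2 follows from Lemma 2.1.

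Let $s=q\underline\sigma/\lambda\ge\underline\sigma/(192\ell^3\gamma)$. The oracle adds $(\lambda/q)\xi_i$ to every coordinate in $S_i$, and adds nothing elsewhere. This satisfies Assumption 3. A query to this oracle can be simulated by one query to the oracle of Section 6.2.

Whenever $h(\boldsymbol z(\boldsymbol x))>1/8$, Lemma 6.3 gives $\|\nabla F(\boldsymbol x)\|_1\ge\lambda\kappa=2\epsilon$. For large $C$, the bound on $T$ implies both $T\le2^\ell$ and $T<\frac N{16}\max(1,s^2/1000)$. By Lemma 6.4, the algorithm queries a point with $\|\nabla F\|_1\le\epsilon$ with probability below $1/2$, averaged over the keys. So the same holds for some fixed choice of keys. ∎

## 7 Conclusion

Under the assumptions used to analyze Generalized SignSGD, the product $\|\boldsymbol L_0\|_1\|\boldsymbol\sigma\|_1^2$ can overstate the cost of finding a stationary point by a polynomial factor in the dimension. We replaced it by the quantity $Q(\epsilon)$, which pairs the curvature of each coordinate with its own noise. Per-coordinate clipping attains $Q(\epsilon)$ when the constants are known, and a sparse sign method nearly attains it when they are not. For problems made of a few large homogeneous groups of coordinates, no gradient-based algorithm can improve on it by more than logarithmic factors.

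**Limitations** First, the improved rates are for new algorithms, and we do not claim them for Generalized SignSGD itself. Second, the logarithmic factor in Theorem 4.1 is large, so the adaptive bound improves on (1) only when the coordinates are sufficiently heterogeneous. We also do not know whether its additive terms are necessary. Third, the lower bound concerns algorithms that observe gradients only, and it requires a group of polylogarithmically many comparable coordinates. It does not settle the case in which a handful of coordinates dominate $Q(\epsilon)$. Finally, we have not evaluated either algorithm empirically.
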